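# With Long Horizons, Min-max Regulation Based on Noisy Recent Data Stabilizes Unstable Linear Plants, but Not All Stable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the receding-horizon version of the non-conservative min-max controller of Xu, Turan, Guo and Ferrari-Trecate. This controller uses exact historical data, together with recent outputs whose noise obeys one quadratic bound. We treat unconstrained regulation of minimal linear plants $(A,B,C,D)$ with positive definite weights. If the plant has a pole on or outside the unit circle, every sufficiently long horizon gives exponential input-to-state stability with respect to the actual noise, with constants independent of the size of the bound. For stable plants this fails. Unless the recent inputs alone determine the state, every stable pair $(A,C)$ admits an open set of $(B,D)$ for which the origin of the noise-free loop is unstable, at all long horizons and for every positive bound, although trajectories stay bounded. Under an energy bound and mild conditions on poles and zeros, suitable long dead times have the same effect on any stable single-input single-output plant.

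**Keywords:** data-driven control, min-max predictive control, input-to-state stability, dead time.

## 1. Introduction

Predictive controllers computed directly from measured trajectories have become a common alternative to model-based ones (Coulson et al., 2019). Many of them replace the initial state with a window of recent input-output samples, so noise in this window must be accounted for. Berberich et al. (2021) do so with slack variables and prove practical exponential stability. Huang et al. (2023) give min-max formulations with bounds on the realized cost. Xu et al. (2021a,b) assume exact historical data and a quadratic bound on the recent noise, and minimize the worst-case cost exactly through a linear matrix inequality (LMI). Xu et al. (2021a) also observe that this design can be run in receding horizon, and point to robust model predictive control (MPC) theory for its analysis.

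In general, that theory certifies only convergence to a neighborhood of the origin whose size depends on the *assumed* bound (Limon et al., 2006; Lazar et al., 2008; Mannini and Rawlings, 2026a). Input-to-state stability (ISS) with respect to the *actual* disturbance has been obtained by changing the cost or switching to a second controller (Magni et al., 2006; Lazar et al., 2008). Min-max schemes with an uncertain current state appear in Löfberg (2002) and in Copp and Hespanha (2017), where boundedness is proved. The exponential stability result of Xie et al. (2026) concerns an uncertain model and a measured state.

We ask whether the unmodified controller of Xu et al. brings the plant to rest when the noise dies out and the assumed bound is kept. For unconstrained regulation with positive definite weights and long horizons, the answer is as follows.

1. It does for every plant with a pole on or outside the unit circle. In contrast to the practical guarantees above, we obtain global exponential ISS, uniformly in the size of the bound.
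2. Apart from the case in which recent inputs determine the state, no stable pair $(A,C)$ has this property for all $(B,D)$.
3. For stable single-input single-output (SISO) plants under an energy bound and mild pole-zero conditions, dead time alone can make the origin unstable.

To our knowledge, these results are new. They start from an explicit solution of the min-max problem, whose ingredients are known. The shifted state estimate is that of risk-sensitive and $H_\infty$ control (Whittle, 1981; Başar and Bernhard, 1995). The two regimes of the multiplier are those of trust-region problems (Moré and Sorensen, 1983). Mannini and Rawlings (2026b) find linear and nonlinear regimes for state feedback under process disturbances.

Section 2 recalls the required background, and Section 3 states the problem. Section 4 contains the stability analysis. Section 5 gives examples, and Section 6 concludes.

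**Notation:** We write $\|x\|_Q^2=x^*Qx$, and $\|\cdot\|$ for the Euclidean and spectral norms. The spectral radius of $A$ is $\mathrm{sr}(A)$, and $A$ is Schur if $\mathrm{sr}(A)<1$. Inequalities between symmetric matrices refer to definiteness. The operator $\mathrm{col}$ stacks its arguments, and $\mathrm{sat}_\sigma$ clips a number to $[-\sigma,\sigma]$.

## 2. Preliminaries on Data-driven Prediction and Linear-quadratic Control

The plant $\mathcal G$ is

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}$$

with $n$ states, $m$ inputs and $p$ outputs, where $(A,B)$ is controllable and $(A,C)$ is observable. The model is used only for analysis. The window length $T_{\rm ini}$ is at least the lag, which means that $\mathcal O=\mathrm{col}(C,CA,\dots,CA^{T_{\rm ini}-1})$ has rank $n$.

Given a horizon $T$, split the input and output Hankel matrices of depth $T_{\rm ini}+T$ of a noiseless historical trajectory. The first $T_{\rm ini}$ block rows form $U_p,Y_p$, and the remaining ones form $U_f,Y_f$.

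**Lemma 1** (Willems et al., 2005). *Suppose the historical input is persistently exciting of order $T_{\rm ini}+T+n$, i.e., its Hankel matrix of that depth has full row rank. Then the range of $\mathrm{col}(U_p,Y_p,U_f,Y_f)$ is the set of all trajectories of $\mathcal G$ of length $T_{\rm ini}+T$.*

We assume such data are available for each plant and horizon considered.

Fix $Q>0$ and $R>0$. Let $J_T(x,u)=\sum_{k<T}(\|y_k\|_Q^2+\|u_k\|_R^2)$ be the cost of the input sequence $u$ from the state $x$. Completing the square gives

$$J_T(x,u)=\|x\|_{P_T}^2+\|u-\mathbf K_Tx\|^2_{\mathbf H_T},\qquad \mathbf H_T>0. \tag{2}$$

Let $K_T$ be the first block row of $\mathbf K_T$. Setting $u=0$ in (2) shows that

$$W_T:=\sum_{k<T}(A^k)^\top C^\top QCA^k=P_T+G_T,\qquad G_T:=\mathbf K_T^\top\mathbf H_T\mathbf K_T. \tag{3}$$

**Lemma 2** (see Anderson and Moore, 1990; Lancaster and Rodman, 1995). *Let $(A,B)$ be stabilizable and $(A,C)$ observable. Then $P_T$ increases to a limit $P$, and $K_T\to K$. The matrix $P$ is the unique symmetric solution of*

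$$\begin{gathered}P=A^\top PA+C^\top QC-K^\top HK,\\ H=R+D^\top QD+B^\top PB,\qquad K=-H^{-1}(B^\top PA+D^\top QC)\end{gathered} \tag{4}$$

*for which $A+BK$ is Schur. It depends continuously on $(B,D)$.*

If $A$ is Schur, then $W_T\to W>0$, where $W=A^\top WA+C^\top QC$. In terms of $G=W-P$, the first equation in (4) becomes

$$G=A^\top GA+K^\top HK,\qquad\text{that is,}\qquad G=\sum_{k\ge0}(A^k)^\top K^\top HKA^k. \tag{5}$$

## 3. Problem Formulation

At time $t\ge0$, the vectors $u_{\rm ini}$ and $y_{\rm ini}$ contain the last $T_{\rm ini}$ inputs and measured outputs. Denote by $\mathbf w_t$ the additive noise actually present in $y_{\rm ini}$. Given $\Psi>0$ and $\varepsilon>0$, the noise is *admissible* if $\|\mathbf w_t\|_\Psi^2\le\varepsilon$ for all $t$. This is the constraint of Xu et al. (2021a), centered at zero: $\Phi_{11}=\varepsilon$, $\Phi_{12}=0$, $\Phi_{22}=-\Psi$. With zero reference, their design problem is the following.

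**Problem P1:** Find the input sequence attaining

$$\min_u\max_{w,g,y}\ \sum_{k<T}\big(\|y_k\|_Q^2+\|u_k\|_R^2\big)\quad\text{s.t.}\quad \begin{bmatrix}U_p\\Y_p\\U_f\\Y_f\end{bmatrix}g=\begin{bmatrix}u_{\rm ini}\\y_{\rm ini}-w\\u\\y\end{bmatrix},\quad \|w\|_\Psi^2\le\varepsilon .$$

The controller solves **P1** at each time and applies the first input. The loop is *exponentially ISS* if there are $c>0$ and $\beta\in(0,1)$ such that, for all initial conditions and admissible noises,

$$\|x_t\|\le c\beta^t\|x_0\|+c\sum_{k<t}\beta^{t-1-k}\|\mathbf w_k\|_\Psi . \tag{6}$$

In particular, $x_t\to0$ whenever $\mathbf w_t\to0$.

We say that the controller *destabilizes* $\mathcal G$ if there is $T^*$ such that, for all $T\ge T^*$ and all $\varepsilon>0$, the origin of the loop with $\mathbf w_t\equiv0$ is unstable in the sense of Lyapunov.

**Problem P2:** Determine the pairs $(A,C)$ for which long horizons guarantee (6), whatever $B$ and $D$ are.

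## 4. Closed-loop Stability Analysis

Subsection 4.1 describes the states compatible with the recent data, and Subsection 4.2 solves **P1** explicitly. Subsection 4.3 answers **P2**, and Subsection 4.4 treats dead time.

### 4.1. Feasible State Parameterization

Define

$$\Omega=\mathcal O^\top\Psi\mathcal O,\qquad L=A^{T_{\rm ini}}\Omega^{-1/2},\qquad s_t=\Omega^{-1/2}\mathcal O^\top\Psi\mathbf w_t .$$

**Lemma 3.** *For admissible noise, **P1** at time $t$ is equivalent to*

$$\min_u\max_{\|\zeta\|\le\rho}J_T(\hat x+L\zeta,u),\qquad \hat x=x_t+Ls_t,\quad \rho^2=\varepsilon-\|\mathbf w_t\|_\Psi^2+\|s_t\|^2. \tag{7}$$

*Moreover, $\|s_t\|\le\|\mathbf w_t\|_\Psi$ and $0\le\rho^2\le\varepsilon$.*

**Proof.** By Lemma 1, the equality constraint says that $(u_{\rm ini},y_{\rm ini}-w)$ followed by $(u,y)$ is a trajectory. Let its state at time $t-T_{\rm ini}$ differ from the true state by $\xi$. Then $w=\mathbf w_t-\mathcal O\xi$, and its state at time $t$ is $x_t+A^{T_{\rm ini}}\xi$.

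Substitute $\xi=\Omega^{-1/2}(s_t+\zeta)$. The state at time $t$ becomes $\hat x+L\zeta$, and

$$\|w\|_\Psi^2=\|\mathbf w_t\|_\Psi^2-\|s_t\|^2+\|\zeta\|^2 .$$

This gives (7). Taking $\zeta=0$ gives $\|s_t\|\le\|\mathbf w_t\|_\Psi$, and the bounds on $\rho^2$ follow. ∎

Without noise, $\hat x=x_t$ and $\rho^2=\varepsilon$, so the loop is an autonomous system in $x_t$.

### 4.2. Explicit Form of the Control Law

The analysis depends on two numbers,

$$\lambda_T=\lambda_{\max}(L^\top W_TL)\ \ge\ \mu_T=\lambda_{\max}(L^\top P_TL).$$

The first is the largest cost that a normalized state error causes when it is left uncorrected. The second is the largest cost it would cause if it were known and optimally corrected.

**Lemma 4.** *Problem (7) has a unique minimizer, of the form $u^*=\mathbf K_T(\hat x+L\bar\zeta)$ with $\|\bar\zeta\|\le\rho$. If $\lambda_T>\mu_T$ and $\rho>0$, one can take*

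$$\bar\zeta=(\alpha I-L^\top P_TL)^{-1}L^\top P_T\hat x, \tag{8}$$

*where $\alpha$ is the smallest number in $[\lambda_T,\infty)$ for which this vector has norm at most $\rho$.*

**Proof.** By (2), the worst-case cost is strongly convex in $u$, so it has a unique minimizer. The set $\{\mathbf K_T(\hat x+L\zeta):\|\zeta\|\le\rho\}$ is compact and convex. Projecting $u$ onto it in the $\mathbf H_T$-norm does not increase the distance to any of its points. Hence the minimizer belongs to this set.

Now let $\bar\zeta$ be given by (8), and put $\bar x=\hat x+L\bar\zeta$ and $\bar u=\mathbf K_T\bar x$. Then $L^\top P_T\bar x=\alpha\bar\zeta$, so (2) and (3) give

$$\begin{aligned}J_T(\hat x+L\zeta,\bar u)&=\|\bar x\|_{P_T}^2+2\alpha\bar\zeta^\top(\zeta-\bar\zeta)+\|L(\zeta-\bar\zeta)\|_{W_T}^2\\&=\|\bar x\|_{P_T}^2+\alpha(\|\zeta\|^2-\|\bar\zeta\|^2)-\|\zeta-\bar\zeta\|^2_{\alpha I-L^\top W_TL}.\end{aligned}$$

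On the ball $\|\zeta\|\le\rho$, this is at most $\gamma:=\|\bar x\|_{P_T}^2+\alpha(\rho^2-\|\bar\zeta\|^2)$.

We next find points $\zeta_\pm$ of the ball at which $\gamma$ is attained, with $\bar\zeta=\tau\zeta_++(1-\tau)\zeta_-$ for some $\tau\in[0,1]$. If $\|\bar\zeta\|=\rho$, take $\zeta_\pm=\bar\zeta$. Otherwise, minimality forces $\alpha=\lambda_T$. In that case, take the two points where the sphere $\|\zeta\|=\rho$ meets the line through $\bar\zeta$ along a top eigenvector of $L^\top W_TL$.

By (2), every $u$ satisfies

$$\tau J_T(\hat x+L\zeta_+,u)+(1-\tau)J_T(\hat x+L\zeta_-,u)=\gamma+\|u-\bar u\|_{\mathbf H_T}^2 .$$

Thus every $u\ne\bar u$ has worst-case cost above $\gamma$, and $u^*=\bar u$. ∎

When $\lambda_T>\mu_T$, define

$$F_T=K_T\big(I+L(\lambda_TI-L^\top P_TL)^{-1}L^\top P_T\big)=K_T\big(I-\lambda_T^{-1}LL^\top P_T\big)^{-1}. \tag{9}$$

For Schur $A$, define $\lambda,\mu,F$ in the same way from $W,P,K$.

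**Lemma 5.** *If $\lambda_T>\mu_T$, then for every $\varepsilon>0$ the noise-free loop equals $x_{t+1}=(A+BF_T)x_t$ near the origin. If $A$ is Schur, $\lambda>\mu$ and $\mathrm{sr}(A+BF)>1$, then the controller destabilizes $\mathcal G$.*

**Proof.** Here $\hat x=x_t$ and $\rho=\sqrt\varepsilon$. Hence $\alpha=\lambda_T$ in (8) for all small $x_t$, which proves the first claim. Under the assumptions of the second claim, $\lambda_T>\mu_T$ for large $T$ and $F_T\to F$. So $\mathrm{sr}(A+BF_T)>1$ for large $T$, and $F_T$ does not depend on $\varepsilon$. ∎

Tightening the noise bound therefore shrinks the region where $F_T$ acts, but does not bring $F_T$ closer to the nominal gain $K_T$.

### 4.3. Main Result

**Theorem 6.** *Fix $\mathcal G,Q,R,\Psi$ and $T_{\rm ini}$. There are $T^*$, $c>0$ and $\beta\in(0,1)$ such that the following hold for all $T\ge T^*$, all $\varepsilon>0$ and all admissible noises.*

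*(a) $\|x_t\|\le c\beta^t\|x_0\|+c\sqrt\varepsilon$.*

*(b) If $\mathrm{sr}(A)\ge1$ or $A^{T_{\rm ini}}=0$, then (6) holds.*

**Proof.** By Lemmas 3 and 4,

$$x_{t+1}=(A+BK_T)x_t+BK_TL(s_t+\bar\zeta_t).$$

By Lemma 2, there are a norm $|\cdot|$ and constants $\beta_0<1$ and $c_1$ such that, for all large $T$,

$$|x_{t+1}|\le\beta_0|x_t|+c_1\|L\|\,(\|s_t\|+\|\bar\zeta_t\|). \tag{10}$$

Both $\|s_t\|$ and $\|\bar\zeta_t\|$ are at most $\sqrt\varepsilon$, which proves (a). If $A^{T_{\rm ini}}=0$, then $L=0$ and (b) follows.

Suppose now that $Av=av$ with $0\ne v\in\mathbb C^n$ and $|a|\ge1$. Then $v=L\zeta$ for $\zeta=a^{-T_{\rm ini}}\Omega^{1/2}v$, and $Cv\ne0$ by observability. Therefore

$$\lambda_T\ge\frac{\|Cv\|_Q^2}{\|\zeta\|^2}\sum_{k<T}|a|^{2k}\longrightarrow\infty, \tag{11}$$

whereas $\mu_T\le\|L\|^2\|P\|$. For large $T$, (8) and $\alpha\ge\lambda_T$ give

$$\|\bar\zeta_t\|\le\delta_T\|x_t+Ls_t\|,\qquad \delta_T=\frac{\|L\|\|P\|}{\lambda_T-\|L\|^2\|P\|}\longrightarrow0. \tag{12}$$

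This also holds when $\rho=0$, since then $\bar\zeta_t=0$.

Fix $\beta\in(\beta_0,1)$. Inserting (12) and $\|s_t\|\le\|\mathbf w_t\|_\Psi$ in (10) yields

$$|x_{t+1}|\le\beta|x_t|+c_2\|\mathbf w_t\|_\Psi$$

for all large $T$. Neither the threshold on $T$ nor $c_2$ depends on $\varepsilon$. Iterating gives (6). ∎

Part (a) is the kind of guarantee expected from robust MPC theory. The next theorem shows that the hypothesis of part (b) cannot be weakened.

**Theorem 7.** *Fix $Q,R,\Psi,T_{\rm ini}$ and the pair $(A,C)$ of a plant (1), with $A$ Schur and $A^{T_{\rm ini}}\ne0$. For every $\Lambda\ge1$, there is a nonempty open set of $(B,D)\in\mathbb R^{n\times m}\times\mathbb R^{p\times m}$ on which $(A,B)$ is controllable, $\lambda>\mu$, and $\mathrm{sr}(A+BF)>\Lambda$. The controller destabilizes all these plants.*

**Proof.** We perturb a plant whose nominal gain is zero by an amount $\eta$. The nominal gain will be of order $\eta$, and the min-max gain of order $1/\eta$.

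*Step 1: construction.* The matrices $W$ and $L$ do not depend on $(B,D)$. Choose state coordinates in which $W=I$. Then $\mathrm{col}(A,Q^{1/2}C)$ has orthonormal columns and extends to a square orthogonal matrix

$$\begin{bmatrix}A&B_c\\Q^{1/2}C&Q^{1/2}D_c\end{bmatrix}.$$

Since $AA^\top+B_cB_c^\top=I$, the pair $(A,B_c)$ has Gramian $I$ and is controllable. Also $\lambda=\|L\|^2>0$. Put $S=LL^\top/\lambda$, and let the columns of $V$ be an orthonormal basis of the nonzero subspace $\ker(I-S)$.

Some $m$-column matrix forms a controllable pair with $A$, and $A$ is similar to $A^\top$. Hence $(A,N)$ is observable for generic $N\in\mathbb R^{m\times n}$. Choose such an $N$ with $NV\ne0$, and set

$$X=\sum_{k\ge0}(A^k)^\top N^\top NA^k>0,\qquad Z=NV(V^\top XV)^{-1}V^\top\ne0 .$$

By controllability of $(A,B_c)$, there is a smallest $j\ge0$ with $ZA^jB_c\ne0$. Put $M=(ZA^jB_c)^\top$ and $H_0=R+M^\top M$, and define

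$$\begin{bmatrix}B\\D\end{bmatrix}=\begin{bmatrix}B_c\\D_c\end{bmatrix}M+\eta\begin{bmatrix}A\\C\end{bmatrix}N^\top H_0^{1/2}.$$

Lemma 2 applies for every $\eta$, because $A$ is Schur.

*Step 2: the nominal gain.* By orthogonality and $P=I-G$, the second line of (4) reads

$$H=H_0+\eta^2H_0^{1/2}NN^\top H_0^{1/2}-B^\top GB,\qquad K=-H^{-1}\big(\eta H_0^{1/2}N-B^\top GA\big). \tag{13}$$

With these substitutions, the equation $G-A^\top GA-K^\top HK=0$ holds at $(G,\eta)=(0,0)$. Its derivative in $G$ at that point is the invertible map $Y\mapsto Y-A^\top YA$. The implicit function theorem gives a smooth solution $G=O(\eta)$. Then $K=O(\eta)$, so $A+BK$ is Schur for small $\eta$, and this is the solution of Lemma 2.

Equation (5) now gives $G=O(\eta^2)$. Using (13) and (5) once more,

$$K=-\eta H_0^{-1/2}N+O(\eta^2),\qquad G=\eta^2X+O(\eta^3).$$

In particular, for small $\eta>0$ we have $G>0$, and hence $\mu<\lambda$.

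*Step 3: the min-max gain.* By (9), $F=K(I-S+SG)^{-1}$. In an orthonormal basis extending $V$,

$$I-S+SG=\begin{bmatrix}\eta^2V^\top XV+O(\eta^3)&O(\eta^2)\\O(\eta^2)&E+O(\eta^2)\end{bmatrix},$$

where $E>0$ is constant and possibly empty. Block inversion shows that the inverse is $\eta^{-2}V(V^\top XV)^{-1}V^\top+O(\eta^{-1})$. Thus

$$F=-\eta^{-1}H_0^{-1/2}Z+O(1).$$

By the choice of $j$, we have $FA^iB=O(1)$ for $i<j$, and

$$FA^jB=-\eta^{-1}H_0^{-1/2}M^\top M+O(1).$$

*Step 4: the spectrum.* Expand $\mathrm{tr}(A+BF)^{j+1}$ into words in $A$ and $BF$. By cyclicity, a word with at least two factors $BF$ contributes the trace of a product of matrices $FA^iB$ with $i<j$, which is bounded. Therefore

$$\mathrm{tr}(A+BF)^{j+1}=-\frac{j+1}{\eta}\,\mathrm{tr}\big(H_0^{-1/2}M^\top M\big)+O(1).$$

The trace on the right is positive, so $\mathrm{sr}(A+BF)\to\infty$ as $\eta\downarrow0$.

Fix $\eta$ such that $\lambda>\mu$ and $\mathrm{sr}(A+BF)>\Lambda$. Both inequalities persist in a neighborhood of $(B,D)$, in which the controllable pairs are open and dense. Lemma 5 completes the proof. ∎

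Together, the two theorems answer **P2**.

**Corollary 8.** *Fix $Q,R,\Psi,T_{\rm ini},\varepsilon$ and the pair $(A,C)$ of a plant (1). The following are equivalent.*

1. *For every $(B,D)$ with $(A,B)$ controllable, the loop is exponentially ISS for all large $T$.*
2. *For every such $(B,D)$, the origin of the noise-free loop is Lyapunov stable for infinitely many $T$.*
3. *Either $\mathrm{sr}(A)\ge1$ or $A^{T_{\rm ini}}=0$.*

They also suggest a repair, which is to make the plant look unstable to the cost. We use the classical exponential weighting (Anderson and Moore, 1990), which changes only the weight matrices in the LMI of Xu et al.

**Corollary 9.** *Let $0<\mathrm{sr}(A)<1$ and $\theta\ge1/\mathrm{sr}(A)$. If the $k$-th stage cost in **P1** is multiplied by $\theta^{2k}$, then (6) holds for all large $T$, uniformly in $\varepsilon$.*

**Proof.** The new cost is that of the plant $(\theta A,\theta B,C,D)$ with inputs $\theta^ku_k$. Hence $P_T$ is bounded, and $K_T$ tends to a gain $K$ with $\mathrm{sr}(A+BK)<1/\theta$. Lemmas 3 and 4 apply with the same $L$. For an eigenvalue with $|a|=\mathrm{sr}(A)$, inequality (11) holds with $|\theta a|\ge1$ in the sum. The proof of Theorem 6(b) now applies. ∎

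**Remark 10.** By (12), when $\mathrm{sr}(A)\ge1$ the applied input differs from the certainty-equivalent input $K_T\hat x$ by $O(\|\hat x\|/\lambda_T)$, uniformly in $\varepsilon$. Long horizons thus stabilize these plants by removing the robust correction from the applied input.

### 4.4. Effect of Dead Time

The plants in Theorem 7 are specially constructed and may have $D\ne0$. We now start from a given SISO plant with transfer function $h(z)$, and let $\mathcal G_d$ be the plant $z^{-d}h(z)$. If $h$ has a pole on or outside the unit circle, Theorem 6(b) covers $\mathcal G_d$ for every $d$.

**Theorem 11.** *Let $\mathcal G$ be SISO, with $A$ Schur and not nilpotent. Suppose that $h$ vanishes neither at $0$ nor at the reciprocal of a nonzero pole. Fix $Q,R>0$ and $T_0\ge n$, and control $\mathcal G_d$ with $T_{\rm ini}=T_0+d$ and $\Psi=I$.*

*Then, among any $n$ consecutive sufficiently large delays, there is one for which the controller destabilizes $\mathcal G_d$. If all poles of $h$ are real and nonnegative, this holds for every sufficiently large $d$.*

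**Proof.** Let $L,W,P,G,K,\lambda$ refer to $\mathcal G$ with window $T_0$ and $\Psi=I$. The subspace $\mathcal R=\mathrm{range}(L)=\mathrm{range}(A^n)$ is nonzero, and $A$ maps it bijectively onto itself.

*Step 1: $(A,K)$ is observable on $\mathcal R$.* Suppose $Av=av$ with $a\ne0$, $v\ne0$ and $Kv=0$. By (5), $Gv=0$, so

$$Pv=Wv=(I-aA^\top)^{-1}C^\top QCv .$$

Then (4) gives

$$0=(B^\top PA+DQC)v=h(1/a)\,QCv .$$

This is impossible, since $h(1/a)\ne0$ and $Cv\ne0$.

*Step 2: the local law for $\mathcal G_d$.* Use the state $\mathrm{col}(x_t,y_{t-d},\dots,y_{t-1})$, where $y$ is the undelayed output. This realization has order $n+d$, and it is minimal because $h$ has no zero at $0$.

Put $\Gamma=\mathrm{col}(A^d,C,CA,\dots,CA^{d-1})$. The first $d$ outputs of $\mathcal G_d$ are the stored samples, and the later ones are outputs of $\mathcal G$. The counterparts of $W,P,K,L$ are therefore

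$$\mathrm{diag}(W,QI),\qquad \mathrm{diag}(P,QI),\qquad [K\ \ 0],\qquad [\Gamma L\ \ 0].$$

Moreover,

$$\Gamma^\top\mathrm{diag}(W,QI)\Gamma=W,\qquad \Gamma^\top\mathrm{diag}(P,QI)\Gamma=W-(A^d)^\top GA^d .$$

Hence $\lambda>0$ is unchanged, and the condition $\lambda>\mu$ for $\mathcal G_d$ amounts to

$$E_d:=(\lambda I-L^\top WL)+(A^dL)^\top GA^dL>0 .$$

Both summands are positive semidefinite. If the second one annihilates $\zeta$, then (5) and Step 1 give $A^dL\zeta=0$, so $L\zeta=0$. The first one then maps $\zeta$ to $\lambda\zeta$. Thus $E_d>0$.

With $\kappa_d=LE_d^{-1}L^\top(A^d)^\top K^\top$, the limiting gain (9) for $\mathcal G_d$ corresponds to the feedback

$$u_t=Kx_t+(A^d\kappa_d)^\top Px_t+Q\sum_{k<d}(CA^k\kappa_d)\,y_{t-d+k}. \tag{14}$$

*Step 3: $\kappa_d$ is large.* Let $\zeta$ be a top eigenvector of $L^\top WL$, and put $v=L\zeta\in\mathcal R\setminus\{0\}$. Since $E_d\zeta=(A^dL)^\top GA^dv$, we have

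$$\kappa_d^\top(A^d)^\top GA^dv=KA^dv,\qquad\text{so}\qquad \|\kappa_d\|\ge\frac{1}{\|G\|\|A^d\|}\cdot\frac{|KA^dv|}{\|A^dv\|}. \tag{15}$$

By Step 1, there is $c_0>0$ with $\max_{0\le i<n}|KA^ix|\ge c_0\|x\|$ on $\mathcal R$. Apply this to $x=A^dv$. It follows that the last ratio in (15) is at least $c_0/\max_{0\le i<n}\|A^i\|$ on a set $\mathcal D$ that meets every block of $n$ consecutive delays.

If the poles are real and nonnegative, the Jordan form shows that $A^dv/\|A^dv\|$ converges to an eigenvector in $\mathcal R$. By Step 1, the ratio then has a positive limit, and we take for $\mathcal D$ all large integers. In both cases, $\|\kappa_d\|\to\infty$ along $\mathcal D$, because $A^d\to0$.

*Step 4: the spectrum.* Let $\pi(z)=\det(zI-A-BK)$ and $b(z)=\mathrm{adj}(zI-A-BK)B$. Let $\nu(z)=h(z)\det(zI-A)$ be the numerator of $h$, which state feedback leaves unchanged. By the matrix determinant lemma, the loop (14) has the characteristic polynomial

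$$\chi_d(z)=z^d\pi(z)-z^d(A^d\kappa_d)^\top Pb(z)-Q\nu(z)\sum_{k<d}(CA^k\kappa_d)z^k, \tag{16}$$

which is real and monic of degree $n+d$.

Suppose that, for infinitely many $d\in\mathcal D$, all its roots $z_i$ satisfy $|z_i|\le1$. Since $|z-z_i|\le|1-\bar z_iz|$ for $|z|<1$, these delays satisfy

$$|\chi_d(z)|\le|z^{n+d}\chi_d(1/z)|,\qquad 0<|z|<1. \tag{17}$$

Pass to a subsequence along which $\kappa_d/\|\kappa_d\|\to e$, with $\|e\|=1$. For fixed $0<|z|<1$, we have $\sum_{k<d}\|A^k\||z|^{d-k}\to0$. Hence (16) gives

$$\frac{z^{n+d}\chi_d(1/z)}{\|\kappa_d\|}\to0,\qquad \frac{\chi_d(z)}{\|\kappa_d\|}\to-Q\nu(z)\,C(I-zA)^{-1}e .$$

By observability, the second limit is not identically zero. This contradicts (17). So $\chi_d$ has a root outside the closed unit disc for all large $d\in\mathcal D$, and Lemma 5 applies. ∎

## 5. Examples

Consider the plant $x_{t+1}=ax_t+u_t$, $y_t=x_t$, with $a>0$ and $T\ge2$. Dynamic programming gives $P_1=Q$, $G_1=0$ and

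$$k:=-K_T=\frac{aP_{T-1}}{R+P_{T-1}},\qquad G_{i+1}=a^2G_i+\frac{a^2P_i^2}{R+P_i}. \tag{18}$$

Put $q=a-k$ and $\sigma=|L|\sqrt\varepsilon$. By Lemma 4, the noise-free loop is

$$x_{t+1}=qx_t-k\,\mathrm{sat}_\sigma(P_Tx_t/G_T). \tag{19}$$

Its pole at the origin is $a-kW_T/G_T$. For $T=2$, this equals $-1/a$ regardless of the weights, so stable and unstable poles are exchanged. For small $a$, no horizon $T\ge2$ avoids the instability.

**Proposition 12.** *Let $0<a\le1/2$. For all $T\ge2$ and all $Q,R,\Psi,T_{\rm ini},\varepsilon$, the origin of (19) is unstable. All but countably many initial states converge to the period-two orbit $\pm k\sigma/(1+q)$.*

**Proof.** Since $P_i$ is nondecreasing, (18) gives

$$G_T<\frac{a^2}{1-a^2}\cdot\frac{P_{T-1}^2}{R+P_{T-1}}.$$

Together with $W_T\ge P_{T-1}$, this yields

$$\ell:=kW_T/G_T-a>\frac{1-a^2}{a}-a\ge1 .$$

The local pole is $-\ell$, so the origin is unstable.

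Let $r_0=\sigma G_T/P_T$, so that $k\sigma=(\ell+q)r_0$. The modulus $r=|x_t|$ is mapped to $\ell r$ if $r\le r_0$, and to $|\ell r_0-q(r-r_0)|$ otherwise. Since $0<q<1$, this map is a contraction of $[r_0,\ell r_0]$ into itself, with fixed point $k\sigma/(1+q)$. On that interval the sign of $x_t$ alternates.

Points of $(0,r_0)$ grow until they enter the interval. A point $r>\ell r_0$ is mapped to at most $\max(\ell r_0,qr)$. Thus every orbit either enters the interval or hits $0$. The map is finite-to-one, so only countably many orbits hit $0$. ∎

One case can be checked directly. Take $a=1/2$, $T=2$ and $T_{\rm ini}=Q=R=\Psi=\varepsilon=1$. At $x_t=0.1$, the compatible states form the interval $[-0.4,0.6]$. The second input is zero, and the cost is $x^2+u^2+(x/2+u)^2$. The input $u=-0.15$ is optimal for $x=0.6$, where it costs $0.405$, and it costs $0.305$ at $x=-0.4$. It is therefore the min-max input, and $x_{t+1}=-0.1$.

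Next, add a delay $d\ge1$ to the same plant, with any $0<a<1$. Here $HK=-aP$, $G=K^2H/(1-a^2)$ and $P<Q/(1-a^2)$. Equations (15) and (16) give

$$|\chi_d(0)|=\frac{(1-a^2)Q}{a^{d+1}P}>\frac{(1-a^2)^2}{a^{d+1}} .$$

Since $|\chi_d(0)|$ is the product of the moduli of the roots, the controller destabilizes $\mathcal G_d$ for all weights once $a^{d+1}\le(1-a^2)^2$. For $a=0.8$, this covers every $d\ge9$.

Finally, let $A=\mathrm{diag}(1/2,1)$, $B=C=Q=R=I$ and $D=0$. With one energy bound for both sensors, Theorem 6(b) gives (6) for long horizons. Appending a decoupled integrator has thus removed the oscillation of Proposition 12. With a separate bound for each sensor, **P1** splits into two scalar problems and the oscillation returns. The use of a single quadratic constraint is therefore essential in Theorem 6(b).

## 6. Conclusion

For unconstrained regulation with positive definite weights, we characterized the pairs $(A,C)$ for which the non-conservative min-max controller is always exponentially ISS at long horizons. They are those with a pole on or outside the unit circle, and those whose state is determined by the recent inputs. For all other pairs, some choices of $(B,D)$ make the origin unstable without any noise. Under the conditions of Theorem 11, dead time does the same.

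The instability is local: by Theorem 6(a), the residual motion is $O(\sqrt\varepsilon)$. Whether the characterization survives input and output constraints remains open.
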